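# Best-First Beam Search in the Memory of a Single Beam

Claude

*Autonomous unpublished manuscript*

## Abstract

For monotonic scoring functions, best-first beam search reproduces the output of beam search with fewer model calls. However, it stores up to $\Theta(kn)$ model states for beam size $k$ and length limit $n$, and its memory-reduced variant makes search errors. We show that the factor $n$ can be removed without changing the output. Our deterministic algorithm stores at most $k+\log_2 n+2$ states. On every input, its number of calls is within a factor $O(\log^2 n)$ of the minimum for any exact algorithm with unlimited memory. The leading term $k$ is optimal: with anywhere from three to $(1-\delta)k$ states, the best possible factor is $\Theta(n/\log n)$, even with randomization. Finally, for every fixed $\varepsilon>0$, we obtain a constant factor with $O(kn^{\varepsilon})$ states.

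## 1 Introduction

Decoding a neural sequence model consumes two resources: calls to the model, and memory for the hidden states that these calls produce. Standard beam search with beam size $k$ and length limit $n$ makes up to $kn$ calls and stores about $k$ states.

Meister et al. (2020) showed that many of these calls can be avoided. Their main theorem states that, for a monotonic scoring function, expanding hypotheses in order of score returns the same hypotheses as beam search. It never takes more expansions, and it can save a factor of order $k$. The price is memory: hypotheses of all lengths are active together, so $\Theta(kn)$ states may be stored. They propose a variant with a bounded queue, but the theorem does not cover it. With capacity $2k$, it disagrees with beam search on 22–37% of the inputs in their experiments.

This paper proves the same equivalence with essentially the memory of one beam. We propose *prefetching beam search*, which keeps the states of a single beam and recomputes other states when they are needed. After each recomputation, it does a proportional amount of speculative work nearby, and it applies this rule recursively.

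We measure an algorithm by its *overhead*: the worst-case ratio between its number of calls and the fewest calls that any exact algorithm makes on the same input. Standard beam search with early stopping has overhead of order $k$. We show that best-first beam search has overhead exactly 1. Our results describe the memory budgets below and between these two algorithms.

| Stored states | Overhead | Theorem |
|---|---|---|
| from $3$ to $(1-\delta)k$, for fixed $\delta>0$ and $k\ge 2/\delta$ | $\Theta(n/\log n)$ | 5.2, 5.3 |
| $k+\lfloor\log_2 n\rfloor+2$ | $O(\log^2 n)$ | 4.6 |
| $O(k\,r\,n^{1/r})$, for any integer $r\ge1$ | $O(r^2)$ | 5.4 |
| $\Theta(kn)$ | $1$ | 4.3, 5.5 |

The second row is our main result. Together with the first, it locates a sharp threshold at $k$ states. We do not determine the exact overhead just above the threshold.

## 2 Sequence Transduction

**Notation.** We fix the input sequence and omit it. The vocabulary $\mathcal V$ contains EOS and at least one other token. We assume $n\ge2$, and logarithms are base 2.

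A hypothesis $y$ is BOS followed by $|y|\le n$ tokens. It is *complete* if it ends in EOS. It is *open* if it is incomplete and $|y|<n$. An open hypothesis has one child for each token. A complete hypothesis shorter than $n$ has a single child, which appends EOS and has the same score. Descendants are always strict descendants.

**Scoring.** Scores are real numbers, and the scoring function is *monotonic*: no child scores higher than its parent. Write $y\prec z$ if $y$ has the higher score, or if the scores are equal and $y$ comes earlier in dictionary order. This is a total order in which every hypothesis precedes its descendants. "First", "last" and "min" refer to this order, and the symbol $\infty$ follows all hypotheses.

**Beam search.** Let $m\le k$ be the number of outputs wanted. Put $k_t=k$ for $t<n$ and $k_n=m$. Set $B_0=\{\mathrm{BOS}\}$. Let $B_t$ consist of the first $k_t$ children of members of $B_{t-1}$, or all of them if there are fewer.

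An algorithm is *exact* if it returns the ordered list $B_n$ for every monotonic scoring function. Taking $m=k$ gives the whole final beam, and $m=1$ gives its top hypothesis.

**Calls and states.** A *call* on an open hypothesis $y$ produces the *state* of $y$, from which the scores of its children can be read. Unless $y$ is BOS, the call requires the state of the parent of $y$ to be in memory. States can be discarded at any time and are obtained only through calls. Repeated calls are counted each time.

A hypothesis is *scored* once it has been called. To *replay* from $u$ to a descendant $v$ is to make the $|v|-|u|$ calls along the path, discarding intermediate states.

We count stored states because they are the memory cost that Meister et al. identify as prohibitive. Tokens and scalar scores are recorded separately (see §3.3). Our lower bounds allow unlimited records of this kind.

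**Definition 2.1** (*Necessary hypothesis*). Let $\tau_t$ be the last member of $B_t$ if $|B_t|=k_t$, and $\infty$ otherwise. For $0\le t<n$, define the *cutoff*
$$\theta_t=\min\{\tau_{t'}: t<t'\le n\}.$$
An open hypothesis $y\in B_t$ is *necessary* if $y\preceq\theta_t$. Let $N$ be the set of necessary hypotheses, and let $\mathrm{OPT}=|N|$.

Note that $\theta_0\preceq\theta_1\preceq\cdots$ and $1\le\mathrm{OPT}\le kn$. Theorem 4.3 shows that $\mathrm{OPT}$ is the minimum number of calls. The overhead of an algorithm is the supremum, over monotonic scoring functions, of its expected number of calls divided by $\mathrm{OPT}$.

## 3 Prefetching Beam Search

The algorithm has two parts. A *driver* determines the output from recorded scores. A *prefetcher* supplies the scores that the driver lacks.

### 3.1 The Driver

The driver is best-first beam search, including the rule of Meister et al. that discards all shorter hypotheses once a beam is full. We describe it in phases. It first calls BOS and sets $d=0$.

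In each phase, the driver lists the descendants of $B_d$ in the order $\prec$, starting from the first. Listing an open hypothesis that has not been scored is a *miss*, and the driver waits until that hypothesis is scored. The next hypothesis is always a child of a listed hypothesis or of a member of $B_d$, so the recorded scores identify it.

The phase ends once $k_t$ hypotheses of some length $t$ have been listed. These are taken as $B_t$, and $d$ becomes $t$. If $t=n$, or if there is nothing left to list, the driver returns the listed hypotheses of length $n$.

The driver holds a *checkpoint*, consisting of the states of the open members of $B_d$. When $d$ advances, it moves the checkpoint forward one length at a time, along the prefixes of the open members of the new beam.

### 3.2 The Prefetcher

A hypothesis is *pending* if it is open and unscored and its parent is scored. For $j\ge0$, define
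$$R_j(u)=\{v: v\text{ descends from }u,\ |v|-|u|<2^{j+1}\},\qquad \lambda_j(v)=2^j\left(\lfloor |v|/2^j\rfloor-1\right).$$
The number $\lambda_j(v)$ is a multiple of $2^j$, possibly negative. It satisfies
$$2^j\le |v|-\lambda_j(v)<2^{j+1},\qquad \lambda_j(v)-\lambda_{j+1}(v)\in\{2^j,2^{j+1}\}.\tag{1}$$

**Algorithm 1.** Handling a miss.

```
Miss(v):
    j ← the largest integer with λ_j(v) ≥ d
    u ← the prefix of v of length λ_j(v)
    replay from the checkpoint to u
    Prefetch(u, j)
    discard the state of u, unless it is in the checkpoint

Prefetch(u, j):                   // the state of u is in memory
    if j = 0:
        call the first pending hypothesis in R_0(u)
        record its children's scores and discard its state
    else repeat twice:
        if R_j(u) contains no pending hypothesis: return
        v  ← the first pending hypothesis in R_j(u)
        u' ← the prefix of v of length max(|u|, λ_{j−1}(v))
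        replay from u to u'
        Prefetch(u', j−1)
        discard the state of u', unless u' = u
```

We call $j$ the *level* of an invocation of Prefetch. The hypothesis $v$ for which it was launched is its *target*. By (1), the target lies in the invocation's region $R_j(u)$. In Miss, the integer $j$ exists because $\lambda_0(v)=|v|-1\ge d$.

The prefetcher ignores the beam constraint, so it may score hypotheses that beam search never reaches. The analysis bounds the cost of doing so.

### 3.3 Implementation Details

Moving from at most $k$ states of one length to at most $k$ of the next takes $k+1$ slots. We discard each parent as soon as none of its required children remains to be computed. This applies both to the checkpoint and to standard beam search.

The record for a scored hypothesis needs its backpointer, last token and score, the score of its EOS child, and the token and score of its first pending child. Open siblings are scored in the order $\prec$, each while their parent's state is in memory, so the last entry can be refreshed at that time. Hypotheses of length $n-1$ record their first $m$ children instead.

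As an optional safeguard, one can switch to standard beam search after $kn$ calls. This at most doubles the overhead and limits the table to $kn$ records. For $m=1$ these occupy $O(kn)$ words, the same order as the token sequences that beam search stores.

## 4 Algorithm Analysis

### 4.1 Correctness

**Lemma 4.1.** *Let $u\in B_a$, and let $v\preceq\theta_a$ be a descendant of $u$. Every hypothesis on the path from $u$ to $v$ lies on the beam, and every open one is necessary.*

*Proof.* Let $z$ be on the path, with length $t>a$. Then $z\preceq v\preceq\theta_a\preceq\tau_t$. So if the parent of $z$ lies in $B_{t-1}$, then $z\in B_t$. The first claim follows by induction. Every open $z$ on the path, including $u$, satisfies $z\preceq\theta_a\preceq\theta_{|z|}$. This gives the second claim. ∎

**Lemma 4.2.** *A phase starting from $B_d$ lists exactly the descendants of $B_d$ that are $\preceq\theta_d$. Every open hypothesis it lists is necessary. The driver returns $B_n$, and Algorithm 1 resolves every miss.*

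*Proof.* By Lemma 4.1, the descendants of $B_d$ that are $\preceq\theta_d$ lie on the beam, and the open ones are necessary. Conversely, every member of a later beam descends from $B_d$.

It follows that no length $t$ reaches its count $k_t$ before $\theta_d$ is listed, since otherwise $\tau_t\prec\theta_d$. If $\theta_d=\tau_t\ne\infty$, then listing it completes exactly the set $B_t$. If $\theta_d=\infty$, the phase lists all later beams. Induction over the phases shows that the driver returns $B_n$.

At a miss, $v$ is the first pending descendant of $B_d$. All regions used consist of descendants of $B_d$. Hence the first iteration at every level selects $v$, and level 0 calls it. ∎

### 4.2 The Minimum Number of Calls

Meister et al. compare their algorithm with standard beam search. We extend the comparison to all algorithms, using an indistinguishability argument of the kind Dechter and Pearl (1985) gave for A\*.

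**Theorem 4.3.** *Suppose an algorithm returns $B_n$ with probability at least $1-\eta$ for every monotonic scoring function. Then on every such function it makes at least $(1-2\eta)\mathrm{OPT}$ calls in expectation. The driver, if it retains all states, makes exactly $\mathrm{OPT}$ calls.*

*Proof.* Fix a scoring function $f$ and a necessary hypothesis $v$ of length $t$. Let $\alpha$ consist of $n-t$ copies of one token. Define $f_\alpha$ by changing only the scores of descendants of $v$. Those that are prefixes of $v\alpha$ receive $f(v)$, and all others receive $f(v)-1$. This function is monotonic, and it leaves $B_0,\dots,B_t$ unchanged.

The ordered set $L=\{z:z\prec v\}$ is the same under $f$ and $f_\alpha$. It is an initial segment of the order and is closed under prefixes. By induction on $t'$, the sets $B_{t'}\cap L$ are therefore also the same under both functions. For $t'>t$ we have $|B_{t'}\cap L|<k_{t'}$, because $v\preceq\tau_{t'}$ under $f$.

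Under $f_\alpha$, every hypothesis of length $t'>t$ that precedes the length-$t'$ prefix of $v\alpha$ belongs to $L$. Thus all these prefixes stay on the beam, and $v\alpha$ is output in position $|B_n\cap L|+1$.

Two different choices of $\alpha$ therefore require different outputs. An execution on $f$ that never calls $v$ is also an execution on both modified functions, and it fails on at least one. So $v$ is called with probability at least $1-2\eta$. Summing over $v\in N$ gives the lower bound.

If the driver retains all states, it needs one call for BOS and one per miss. By Lemma 4.2, these are calls on distinct necessary hypotheses. ∎

### 4.3 Runtime and Memory

No single score threshold separates the necessary hypotheses from the rest, because the cutoffs vary with length. We handle this by judging each invocation against the cutoff at its own root.

Call an invocation of Prefetch *useful* if either:

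- it is launched by Miss; or
- it is launched by a useful invocation Prefetch$(u,j)$ for a target $v\preceq\theta_{|u|}$.

Let $A_i$ be the set of $u\in N$ such that $2^i$ divides $|u|$ and $u$ has a path of $2^i$ necessary hypotheses directly below it. Choose one such path for each $u\in A_i$. Any two lie in different subtrees or in disjoint ranges of lengths. Hence
$$|A_i|\le \mathrm{OPT}/2^i.\tag{2}$$

**Lemma 4.4.** *Let Prefetch$(u,j)$ be useful. Then its target is $\preceq\theta_{|u|}$, and $u\in A_i$ for some $i\ge j$.*

*Proof.* Suppose first that the invocation is launched by Miss. Its target $v$ descends from $B_d$ and satisfies $v\preceq\theta_d\preceq\theta_{|u|}$. By Lemma 4.1, the path from $u$ to $v$ is necessary. By (1), $u\in A_j$.

Now suppose the lemma holds for a useful Prefetch$(u,j)$, which launches Prefetch$(u',j-1)$ for a target $v\preceq\theta_{|u|}$. Since $|u'|\ge|u|$, we have $v\preceq\theta_{|u'|}$. Since $u$ is on the beam, Lemma 4.1 shows that the path from $u$ to $v$ is necessary. Either $u'=u$, or $|u'|=\lambda_{j-1}(v)$ and then $u'\in A_{j-1}$ by (1). ∎

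Let $J=\lfloor\log n\rfloor$. No level exceeds $J$.

**Lemma 4.5.** *Let $T_j$ be the number of misses handled at level $j$. Then*
$$\sum_{j=0}^J2^jT_j\le(J+1)\,\mathrm{OPT}.$$

*Proof.* Let $G_j$ be the number of useful invocations at level $j$. By Lemmas 4.1 and 4.4, each useful invocation at level 0 scores a new necessary hypothesis. Thus $G_0\le\mathrm{OPT}$.

Consider a useful Prefetch$(u,j)$ with $j\ge1$. By Lemma 4.4, its region initially contains a pending hypothesis that is $\preceq\theta_{|u|}$. Its first recursive invocation is therefore useful. The second is also useful, unless by then the region contains no such pending hypothesis. In that case, say that the invocation *exhausts* $(u,j)$.

Exhaustion is permanent. A hypothesis that later becomes pending in $R_j(u)$ is a child of one that was pending in $R_j(u)$, and so comes later in the order. By Lemma 4.4, no later invocation on $(u,j)$ can be useful.

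Each pair is thus exhausted at most once. By Lemma 4.4 and (2), the number of exhausting invocations at level $j$ is at most $\sum_{i\ge j}|A_i|\le2\,\mathrm{OPT}/2^j$. Consequently,
$$G_{j-1}\ge T_{j-1}+2G_j-2\,\mathrm{OPT}/2^j.$$
Multiply by $2^{j-1}$ and sum over $j=1,\dots,J$. Since $G_J=T_J$, we obtain
$$G_0\ge\sum_{j=0}^J2^jT_j-J\cdot\mathrm{OPT}.\qquad∎$$

**Theorem 4.6.** *For every monotonic scoring function, prefetching beam search returns the same ordered list as beam search. It stores at most $k+J+2$ states and makes at most $2(J+2)^2\,\mathrm{OPT}$ calls, where $J=\lfloor\log n\rfloor$.*

*Proof.* Exactness is Lemma 4.2.

The memory holds at most $k$ checkpoint states, one state for each of the $J+1$ levels, and one working state. Moving the checkpoint takes $k+1$ slots.

Let $c_j$ be the largest number of calls made by an invocation at level $j$, including its recursion. In Prefetch$(u,j)$, the length $|u|$ is a multiple of $2^j$. So $|u'|-|u|$ is a multiple of $2^{j-1}$, and by (1) it is less than $3\cdot2^{j-1}$. Each replay therefore costs at most $2^j$ calls. This gives $c_0=1$ and $c_j\le2c_{j-1}+2^{j+1}$, whence $c_j\le(2j+1)2^j$.

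In Miss, the maximality of $j$ gives $\lambda_{j+1}(v)<d$. By (1), the initial replay costs fewer than $2^{j+1}$ calls. A miss at level $j$ thus costs at most $(2J+3)2^j$. By Lemma 4.5, all misses together cost at most $(2J+3)(J+1)\mathrm{OPT}$.

The initial call and the checkpoint moves call only necessary hypotheses, each at most once. They add at most $\mathrm{OPT}$ calls, and $(2J+3)(J+1)+1\le2(J+2)^2$. ∎

For small beams we can fall back on early stopping (Klein et al., 2017; Huang et al., 2017). The memory is then $(1+o(1))k$, uniformly in $n$.

**Corollary 4.7.** *There is an exact algorithm with at most $k+\sqrt k+2$ states and overhead $O(\min\{k,\log^2n\})$.*

*Proof.* If $k>J^2$, use Theorem 4.6. Otherwise run standard beam search until none of the first $m$ members of the beam is open. Their padded copies then form $B_n$.

At each earlier length $t$, let $y$ be the first open member of $B_t$. A member of a later beam that precedes $y$ descends from a member of $B_t$ that precedes $y$. There are fewer than $m$ of those, and all are complete. So $y\preceq\tau_{t'}$ for all $t'>t$, and $y$ is necessary. Charge the at most $k$ calls at length $t$ to $y$. ∎

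## 5 Memory Budgets

### 5.1 Fewer Than $k$ States

We now show that the leading term $k$ in Theorem 4.6 cannot be reduced. In our construction, almost $k$ separate lineages survive on the beam. Their continuations are repeatedly decided by information hidden in one random lineage.

**Construction.** Suppose the budget is $M\le k-2$ states, and $|\mathcal V|\ge k+3$. Define
$$\delta=\frac{k-M}{k},\quad q=\left\lfloor\frac{k-M}{2}\right\rfloor,\quad K=k-q,\quad g=\left\lceil\frac Kq\right\rceil,\quad w=\lceil4\log n\rceil,\quad E=2\left\lfloor\frac{n-2}{4gw}\right\rfloor.$$
Then $q\ge\delta k/3$, $K-M\ge q$ and $g\le k/q\le3/\delta$.

BOS has score 0. Every other hypothesis is *regular*, a *blocker*, or *junk*. A regular hypothesis or blocker of length $t$ has score $-3t-o$, where $o\in\{0,1,2\}$ is its *offset*. Junk has score $-3n-3$. Everything not specified below is junk, including all children of blockers. The resulting function is monotonic.

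There are $K$ regular hypotheses of length 1, each with offset 0. We call their subtrees *lineages*, and divide these into $g$ groups of size at most $q$.

The subsequent lengths are divided into *rounds* of two steps. A *stage* consists of $g$ rounds, one for each group. An *epoch* consists of $w$ stages, and there are $E$ epochs. Let $z$ be regular at the start of a round. Its regular descendants in that round are:

- if $z$ is outside the round's group, $z0$ and $z00$, both with offset 0;
- if $z$ is in the group, $z0$ and $z00$ with offsets 0 and 2, and also $z1$ and $z11$ with offsets 2 and 0.

Thus a regular hypothesis spells one bit per stage. The last epoch ends before length $n$. After it, each regular hypothesis shorter than $n$ has one regular child, with offset 0.

For each epoch $e$, draw a secret $X_e=(\beta_e,i_e)$. Here $\beta_e\in\{0,1\}^w$ gives one bit per stage, and $i_e$ is a lineage. All these choices are uniform and independent. A regular hypothesis is *true* if the bits it has spelled agree with the secret bits.

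In every round of epoch $e$, add $q$ blockers with offset 1, as children of a true hypothesis in lineage $i_e$. Place them at the first step of the round if the stage's secret bit is 0, and at the second step if it is 1.

**Lemma 5.1.** *The first member of $B_n$ spells $\beta_1,\dots,\beta_E$.*

*Proof.* We show by induction that, between rounds, the regular members of the beam are exactly the $K$ true hypotheses. This holds at length 1. Other members of the beam have only junk children.

*Case 1: The secret bit is 0.* The first step offers $K$ true hypotheses with offset 0 and $q$ blockers. These fill the beam and exclude every $z1$. At the second step, the only non-junk candidates are the $K$ true hypotheses.

*Case 2: The secret bit is 1.* The first step offers at most $K+q=k$ non-junk candidates, and all survive. At the second step, the $K$ true hypotheses have offset 0. Together with the blockers, they fill the beam.

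After the last epoch, the only non-junk candidates are the true hypotheses. ∎

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $M=(1-\delta)k\le k-2$, let $|\mathcal V|\ge k+3$, and let $n/\log n\ge C/\delta^2$. Suppose an algorithm stores at most $M$ states and returns $B_n$ with probability at least $2/3$ for every monotonic scoring function. Then on some such function it makes at least*
$$c\,\delta^3\,\frac{kn^2}{\log n}$$
*calls in expectation. In particular, its overhead is at least $c\,\delta^3n/\log n$.*

*Proof.* Put
$$\ell=gwE,\qquad \Delta=\ell q/2,\qquad p=q/(2k),\qquad Q=\lfloor\Delta pE/4\rfloor.$$
For large $C$ we have $E\ge n/(4gw)$. It follows that
$$pE\ge\frac{\delta^2n}{72w},\qquad Q=\Omega\!\left(\frac{\delta^3kn^2}{\log n}\right),\qquad Q\le n^2K.$$
Fix the algorithm's random bits, and stop it if it attempts more than $Q$ calls. We bound its success probability over the secrets.

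Let $f_e$ be the scoring function that has only the blockers of epochs $1,\dots,e$. Let $\mathcal R_e$ be the run on $f_e$, which depends only on $X_1,\dots,X_e$. The actual run is $\mathcal R_E$.

An *$e$-probe* is a call on a regular hypothesis that spells $\beta_1,\dots,\beta_{e-1}$ correctly and whose children lie in epoch $e$. An *$e$-hit* is an $e$-probe in lineage $i_e$. Only an $e$-hit can distinguish $f_e$ from $f_{e-1}$.

Let $H_e$ be the index of the earliest $e$-hit in $\mathcal R_{e-1}$, or $\infty$ if there is none. The runs $\mathcal R_e$ and $\mathcal R_{e-1}$ make the same calls through index $H_e$. If $H_e=\infty$, they are identical.

*Hits occur in order.* For $1\le e<E$, let $F_e$ be the event that $\mathcal R_e$ makes an $(e+1)$-hit at an index at most $H_e$. These calls are determined by $X_1,\dots,X_{e-1}$ and $i_e$. They are therefore independent of $(\beta_e,i_{e+1})$, and each is an $(e+1)$-hit with probability at most $2^{-w}/K$. Hence
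$$\Pr\Big[\bigcup_eF_e\Big]\le EQ\,2^{-w}/K\le1/n.$$
If no $F_e$ occurs and $H_E$ is finite, then $H_1<H_2<\dots<H_E\le Q$.

*Many gaps are long.* For $E/2\le e<E$, let $Z_e$ be the event that $H_e=\infty$, or that none of the $\Delta$ calls after index $H_e$ in $\mathcal R_e$ is an $(e+1)$-hit.

Condition on $X_1,\dots,X_e$, which fixes $\mathcal R_e$, and suppose $H_e$ is finite. Just after call $H_e$, at most $M$ lineages contain a stored state. An $(e+1)$-probe has length greater than $2gwe\ge\ell$. Making one in any other lineage thus takes at least $\ell$ calls within that lineage.

So the next $\Delta$ calls make $(e+1)$-probes in at most $M+q/2\le K-q/2$ lineages. Since $i_{e+1}$ is still uniform,
$$\Pr[Z_e\mid X_1,\dots,X_e]\ge p.$$
The event $Z_e$ is determined by $X_1,\dots,X_{e+1}$. Hence the number of these events that occur stochastically dominates $\mathrm{Bin}(E/2,p)$. By the Chernoff bound, this number is at least $pE/4$, except with probability $\exp(-pE/16)$.

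*The last secret stays hidden.* Outside the two exceptional events, a finite $H_E$ would exceed $\Delta pE/4\ge Q$, which is impossible. So $H_E=\infty$, and the output is that of $\mathcal R_{E-1}$. That output is independent of $\beta_E$, so it spells $\beta_E$ with probability at most $2^{-w}$. By Lemma 5.1, the success probability is at most
$$1/n+\exp(-pE/16)+2^{-w},$$
which is less than $1/3$ when $C$ is large.

Now average over the algorithm's random bits. Since the original algorithm succeeds with probability at least $2/3$, it makes more than $Q$ calls with probability at least $1/3$. Some choice of secrets therefore forces $Q/3$ expected calls. The overhead bound follows from $\mathrm{OPT}\le kn$. ∎

The proof also applies if a stored state gives free access to the states of all its prefixes, as a Transformer's key–value cache does. Such a cache still belongs to only one lineage.

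For fixed $\delta$, three states already attain the bound.

**Theorem 5.3.** *There is a deterministic exact algorithm with three states and overhead $O(n/\log n)$.*

*Proof.* Link each open hypothesis to its first open child and to its next open sibling in the order $\prec$. The links form a tree of maximum degree three.

The set $N$ is connected in this tree. Indeed, let $y\in N$ have length $t\ge1$. Its earlier open siblings are necessary by definition. Its parent is necessary because $y\preceq\min\{\tau_t,\theta_t\}=\theta_{t-1}$.

Run the driver without a checkpoint, and let $\rho=\lceil\frac12\log n\rceil$. At a miss on $v$, compute from scratch the state of its prefix $z$ of length $\max\{0,|v|-\rho-1\}$. Then, working outward from $v$, score every hypothesis within $\rho$ links of $v$.

There are $O(2^\rho)$ such hypotheses. Each is reached by a replay of at most $2\rho+1$ calls from $z$, using two further slots. Thus a miss costs at most $\min\{n,\mathrm{OPT}\}+O(\sqrt n\log n)$ calls. This suffices if there is at most one miss.

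Otherwise, any two misses are more than $\rho$ links apart. The balls of radius $\lfloor\rho/2\rfloor$ around them are disjoint. Since $N$ is connected and contains all misses, each ball contains at least $\rho/2$ necessary hypotheses. So there are at most $2\,\mathrm{OPT}/\rho$ misses, each costing $O(n)$. ∎

### 5.2 More Than $k$ States

Additional checkpoints reduce the overhead to a constant.

**Theorem 5.4.** *For every integer $r\ge1$, there is a deterministic exact algorithm with $O(k\,r\,n^{1/r})$ states and overhead $O(r^2)$.*

*Proof.* Let $s=\lceil n^{1/r}\rceil$. For $0\le j<r$, a *band of level $j$* is an interval of lengths $(a,a+s^j]$ with $a$ divisible by $s^j$. The driver's *layout* is the partition of $(d,s^r]$ into maximal bands. It has at most $rs$ bands. As $d$ grows, bands are only dropped or subdivided.

For a band and an open hypothesis $u$ of length $a$, order the open descendants of $u$ in that band by $\prec$. The *cell* $D$ rooted at $u$ is the longest initial segment that has at most $k$ hypotheses of each length. Cells of the same level are disjoint. Each cell has a *head*, which is an initial segment of the cell. Heads start empty and only grow.

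*The algorithm.* A *scan* has a set of sources, whose states are in memory, and a partition of the lengths below them into bands. It lists the descendants of the sources in order. For each band, it keeps a *store* of at most $k$ states at the band's final length.

When the scan lists an open hypothesis $x$, let $D$ be the cell of its band rooted at a prefix $u$ of $x$. The scan takes two steps.

1. *Grow.* If $x$ is not in the head of $D$, increase the head's size from $h$ to $\min\{|D|,h+1+\lfloor h/r\rfloor\}$. At level 0, the new head is read from the state of $u$. At higher levels, it is found by a fresh scan with source $u$ and the $s$ sub-bands. That scan stops when it has listed the new head, and its stores are discarded.
2. *Load.* If $D$ has just grown, or this scan has not met $D$ before, call all members of its head in order of length, starting from the state of $u$. Offer the states at the band's final length to its store. The store retains the first $k$ distinct hypotheses offered.

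The driver is the outermost scan, with sources $B_d$ and the current layout. While a band remains in the layout, the driver keeps its store and remembers which of its cells it has met. New bands start with empty stores. The checkpoint moves as before.

*The steps can be carried out.* Whenever a scan lists an open $x$:

> (∗) At each length, at most $k$ open descendants of the sources within the scan's bands are $\preceq x$.

For the driver this follows from Lemmas 4.1 and 4.2. For inner scans it follows from the definition of a cell. By (∗), $x$ belongs to $D$. All earlier members of $D$ have been listed, so one growth puts $x$ in the head.

The root $u$ is either a source or was listed earlier. In the latter case, its state was offered to the preceding band's store. It could be absent only if $k$ earlier hypotheses of the same length were also offered.

All hypotheses offered to that store descend from the current sources. For the driver, this holds across phases, since they descend from beam members of length at least $d$. So the absence of $u$ would contradict (∗).

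The driver has at most $rs$ stores. At most $r$ inner scans are active at once, each with $s$ stores. A load uses $O(k)$ working states. This proves the memory bound.

*The heads stay small.* Let $U_r=N$. For $j<r$, let $U_j$ be the union of $U_{j+1}$ and the final heads of all level-$j$ cells.

Consider the last growth of a level-$j$ cell, from size $h$. Its old head and the hypothesis $x$ were listed by the scan that caused the growth. So they lie in $N$ or in the head of a level-$(j+1)$ cell, and hence in $U_{j+1}$. At most $h/r$ other hypotheses are added. Since the cells are disjoint,
$$|U_j|\le(1+1/r)\,|U_{j+1}|,\qquad\text{and so}\qquad |U_j|\le3\,\mathrm{OPT}.$$

*Counting calls.* The initial call and the checkpoint moves cost at most $\mathrm{OPT}$. All other calls occur in loads, which we charge as follows. Fix a cell $D$ with final head size $h^*$.

- Each growth of $D$, except possibly the last, multiplies its head size by at least $1+1/r$. The loads following these growths cost at most $(r+2)h^*$ in total.
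- The load when the driver first meets $D$ costs at most $h^*$.
- Suppose $D$ grows to size $h'$ by an inner scan. Its band still lies within a band of the layout, so the driver has never used its sub-bands. Its sub-cells have therefore grown only during scans of $D$. By the argument for $U_j$, their heads have total size at most $(1+1/r)h'\le2h'$. The loads at first meetings, over all scans of $D$, thus cost at most $2(r+2)h^*$.

Every load is covered. The final head sizes sum to at most $3\,\mathrm{OPT}$ at each of the $r$ levels, so the total is $O(r^2)\,\mathrm{OPT}$. ∎

Eliminating the overhead entirely requires the memory of best-first beam search.

**Theorem 5.5.** *Let $m=1$ and $|\mathcal V|\ge k\ge3$. A deterministic exact algorithm with overhead 1 stores at least $\lfloor(k-1)/2\rfloor(n-2)$ states on some input.*

*Proof.* Take $K=\lfloor(k-1)/2\rfloor$ disjoint paths of open hypotheses, at lengths $1,\dots,n-1$. Give them and BOS score 0. Give each path member of length at most $n-2$ an extra open child with score $-1$. Give the end of each path a child with score $-2$. All other scores are $-3$.

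Since $2K<k$, all path members and extra children are necessary. By Theorem 4.3, an algorithm with overhead 1 calls each necessary hypothesis exactly once, and calls nothing else.

It cannot call an extra child while the end of some path is unscored. That end could instead have a child with score 0, which would make every extra child unnecessary. So all $K(n-2)$ parents of extra children are called before any extra child is. They cannot be called again, so their states must be stored together. ∎

## 6 Related Work

The closest work is that of Meister et al. (2020). The driver is their algorithm, and its exactness is their main theorem, which Lemma 4.2 restates in terms of cutoffs. The prefetcher, the identification of the minimum number of calls, and the memory bounds are our additions. Zhou and Hansen (2005) add backtracking to beam search, but they seek a globally optimal solution and do not aim to reproduce the beam.

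Korf (1985) and Helmert et al. (2019) trade repeated expansions for memory in optimal heuristic search. The latter obtain an overhead logarithmic in the ratio of the solution cost to the smallest gap between costs. These methods search for a single cost threshold. Reproducing beam search involves a whole sequence of cutoffs, and our bounds do not depend on the numerical values of the scores.

Karp et al. (1986) study selection of the $b$ smallest keys in a heap by an agent that walks along its edges. They give a deterministic bound of $b\exp(O(\sqrt{\log b}))$ moves, and Borst et al. (2022) give a randomized bound of $O(b\log^3b)$. Recursive exploration of subtrees with growing budgets, which Theorem 5.4 uses, comes from this line of work. Their model differs from ours: it permits moves toward the root, has no beam constraint, and also limits scalar memory.

Griewank (1992) uses logarithmically many checkpoints to reverse a computation, and Schulte (1999) studies recomputation of states in search. TreeStack (2026) determines the storage needed to evaluate a recurrent model on a given tree in one pass. In our setting, the tree that must be evaluated is revealed only by the calls. Chaudhari (2026) notes an analogue of Theorem 4.3 for certifying the globally best items in generative recommendation.

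Nemirovski (1994) proves sequential lower bounds by revealing a random instance in stages, and Alwen et al. (2017) exploit random challenges that are expensive unless a suitable value is stored. Theorem 5.2 combines these ideas with a construction in which competition for beam slots carries the hidden information between lineages. Theorem 5.3 uses the idea of fetching a ball around each miss, as in external-memory graph search (Nodine et al., 1996).

## 7 Conclusion

The output of beam search can be computed exactly with $k+O(\log n)$ stored states, using a number of calls within $O(\log^2n)$ of the minimum on every input. Reducing the memory to a fixed fraction of $k$ raises the best overhead to $\Theta(n/\log n)$, while $O(kn^\varepsilon)$ states make it constant.

These are worst-case guarantees. Our bound improves on the factor $k$ of standard beam search only when $k$ is large compared with $\log^2n$, and we have not evaluated the algorithms empirically. Whether $O(k)$ states suffice for constant overhead remains open.
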